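# A Short Proof of Uniform Stability for Smooth Quadratic NAG via Its Impulse Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Daescu (2026) state an $O(1/\sqrt n)$ uniform stability bound for stochastic Nesterov Accelerated Gradient (NAG) on smooth, strongly convex losses. We replace their Lyapunov construction by one convolution identity and the triangle inequality, and obtain the better rate $O(1/n)$. For each fixed number of iterations $T$, an even shorter argument gives their bound for every loss, step size and momentum that they allow. Our convolution bound is also uniform in $T$ in three regimes: the whole range in which their Lyapunov inequality can hold, quadratic losses with a common Hessian, and small step sizes. Uniformity in $T$ cannot be proved for the entire class, because it is false. We give a one-dimensional example, with the standard parameters and with gradients bounded along all iterates, whose stability parameter has order $\min(1,T/n)$.

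## 1. Introduction

A learning algorithm that depends little on any single training point cannot overfit much. We study this dependence for empirical risk minimization,

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f(w,z_i),\qquad S=(z_1,\dots,z_n),$$

when the optimizer is NAG. We first fix the hypotheses and the statement to be proved, since both need some care.

### 1.1 Convexity Properties of the Loss

Throughout, $0<\gamma\le\beta$ and $\kappa=\beta/\gamma$. Every loss satisfies the next two definitions. These are the conditions that Li and Daescu (2026) call the *smooth quadratic regime*; the losses need not be quadratic.

**Definition 1 (Strong Convexity and Smoothness).** The loss is $\gamma$-strongly convex and $\beta$-smooth if, for every $z$, the function $f(w,z)-\frac\gamma2\|w\|^2$ is convex in $w$ and $\nabla f(\cdot,z)$ is $\beta$-Lipschitz on $\mathbb R^d$.

**Definition 2 (Bounded Gradients).** The loss has $G$-bounded gradients if there is a convex set $\Omega$, containing the iterates of all runs under consideration, such that $\|\nabla f(w,z)\|\le G$ for all $w\in\Omega$ and all $z$.

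Each loss is then $G$-Lipschitz on $\Omega$. Strong convexity also gives

$$\gamma\|w-w'\|\le\|\nabla f(w,z)-\nabla f(w',z)\|\le 2G\qquad(w,w'\in\Omega).\tag{1}$$

**Remark.** Li and Daescu require the gradient bound on $\Omega=\mathbb R^d$. By (1), no loss meets that requirement, so their theorem is vacuous if read literally. Definition 2 is a weaker hypothesis that can be met. Hardt, Recht, and Singer (2016) restrict the gradient bound to a convex set for the same reason.

We need one textbook fact (Nesterov, 2004, Theorem 2.1.5): if $0\le g(y)-g(x)-\langle\nabla g(x),y-x\rangle\le\frac L2\|y-x\|^2$ for all $x,y\in\mathbb R^d$, then $\nabla g$ is $L$-Lipschitz. Applied to $g=\frac c2\|\cdot\|^2-f(\cdot,z)$, it shows that

$$w\mapsto\nabla f(w,z)-cw\ \text{ is $(c-\gamma)$-Lipschitz for every } c\ge\beta.\tag{2}$$

### 1.2 Nesterov Accelerated Gradient

Fix a step size $0<\eta\le1/\beta$, a momentum $\mu\in[0,1)$ and a starting point $v_0=w_0$. The stochastic version of the method of Nesterov (1983) draws independent uniform indices $i_t\in\{1,\dots,n\}$ and sets

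$$v_{t+1}=w_t-\eta\nabla f(w_t,z_{i_t}),\qquad w_{t+1}=(1+\mu)v_{t+1}-\mu v_t.\tag{3}$$

The *standard parameters* are $\eta=1/\beta$ and $\mu=\theta:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$.

We take $w_T$ as the output. The velocity form of NAG returns $v_T$ instead. Since $v_{t+1}=(w_{t+1}+\mu v_t)/(1+\mu)$, the point $v_T$ is a fixed convex combination of $w_0,\dots,w_T$. Our upper bounds control all of these iterates, so they apply to either output.

### 1.3 Uniform Stability

We use the following randomized form of the notion of Bousquet and Elisseeff (2002).

**Definition 3 (Uniform Stability).** Let $S$ and $S'$ differ only at one index $j$. Run (3) on both with the same starting point and the same indices, and mark the second run with primes. The stability parameter is

$$\epsilon_{n,T}=\sup_{S,S',z}\ \mathbb E\,\big|f(w_T,z)-f(w_T',z)\big|.$$

We write $\Delta w_t=w_t-w_t'$ and $\Delta v_t=v_t-v_t'$. The main theorem of Li and Daescu (2026, Theorem 15) asserts that, for some $\rho>0$,

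$$\epsilon_{n,T}=O(B_{n,T}),\qquad B_{n,T}:=\frac{4G\kappa^{1/4}}{\beta\sqrt n}\sqrt{1-(1-\rho)^T}.\tag{4}$$

Their proof takes $n$ sufficiently large. There are two ways to read this.

* If the threshold for $n$ may depend on $T$, then (4) holds in full generality (Theorem 6(a) and Corollary 8).
* If (4) is to hold uniformly in $T$, as their discussion of $T\to\infty$ suggests, then it is false in general (Theorem 9). It holds under each of the three conditions of Corollary 7.

### 1.4 Lyapunov Functions and Earlier Bounds

Hardt, Recht, and Singer (2016) proved the bound $2G^2/(\gamma n)$ for SGD. We borrow their split into the cases $i_t\ne j$ and $i_t=j$, and their observation that the runs agree until $j$ is drawn.

To extend that argument to NAG with the standard parameters, Li and Daescu use

$$\mathcal V_t=\|\Delta w_t-(1+\theta)\Delta v_t\|^2+\sigma\|\Delta v_t\|^2,\qquad\sigma>0,$$

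together with the inequality $\mathcal V_{t+1}\le(1-\rho)\mathcal V_t$ for $i_t\neq j$. This inequality restricts $\kappa$. Put

$$q:=(1-\eta\gamma)(1+2\mu).$$

In a direction of curvature $\gamma$, the state $(\Delta w_t,\Delta v_t)=(1+2\theta,1)$ has $\mathcal V_t=\theta^2+\sigma$ and $\mathcal V_{t+1}=\theta^2+\sigma q^2$. Their inequality can therefore hold for the class only if $q<1$, which for the standard parameters means $\kappa<\frac32+\sqrt2$. Corollary 7(i) covers this whole range.

The closest earlier argument to ours is that of Chen, Jin, and Yu (2018), who obtain $O(1/n)$ for full-batch NAG on quadratics by unrolling a linear recursion. Fabiani (2026) treats the replaced sample as a disturbance and bounds its gain by a matrix inequality. We share that viewpoint, but use the small-gain argument of Zames (1966) and compute the gain by hand. The condition $q<1$ appears as a contraction criterion in Wu (2026), who derives it from earlier work on nonlinear autoregressions. Lei, Wang, and Yuan (2026) prove on-average stability for convex losses with step sizes of order $(1-\mu)^2/\beta$, the same scale as in Corollary 7(iii).

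## 2. Direct Construction of the NAG Impulse Response

We record how NAG would propagate one gradient error if the Hessian were a fixed matrix $H$.

**Definition 4 (Impulse Response and Gain).** For a symmetric matrix $H$, let $Q_{-1}=0$, $Q_0=I$, and for $k\ge0$ let

$$P_k=(1+\mu)Q_k-\mu Q_{k-1},\qquad Q_{k+1}=(I-\eta H)P_k.$$

The *gain* is $K_T(H)=\eta\sum_{k<T}\|P_k\|$, where $\|\cdot\|$ is the operator norm.

**Lemma 5 (Gain Bounds).**

(i) $K_T(\eta^{-1}I)\le\eta(1+2\mu)$.

(ii) If $\gamma I\preceq H\preceq\beta I$, then $K_T(H)\le3\eta\,[1-(1-\rho)^T]/\rho^2$ with $\rho=1-\sqrt{1-\eta\gamma}$. For the standard parameters one may take $\rho=1/\sqrt\kappa$.

(iii) If $\eta\beta\le\big(\frac{1-\mu}{1+\mu}\big)^2$, then $K_T(\beta I)\le1/\beta$.

**Proof.** (i) Here $P_0=(1+\mu)I$, $P_1=-\mu I$, and all later terms vanish.

(ii) On an eigenvector of $I-\eta H$ with eigenvalue $a\in[0,1-\eta\gamma]$, the matrix $Q_k$ acts as the scalar $\sum_{i=0}^k\lambda_1^i\lambda_2^{k-i}$, where $\lambda_1,\lambda_2$ are the roots of

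$$p(\lambda)=\lambda^2-(1+\mu)a\lambda+\mu a.$$

If $a\le4\mu/(1+\mu)^2$, both roots have modulus $\sqrt{\mu a}$. If $a\ge4\mu/(1+\mu)^2$, they are real and nonnegative. They are then at most $a$, because their midpoint is at most $a$ and $p(a)=\mu a(1-a)\ge0$. In both cases $|\lambda_i|\le\sqrt a\le1-\rho$.

For the standard parameters, $4\theta/(1+\theta)^2=1-1/\kappa$. The first case then always applies, and $|\lambda_i|\le\sqrt{\theta(1-1/\kappa)}=1-1/\sqrt\kappa$.

With either value of $\rho$, we get $\|Q_k\|\le(k+1)(1-\rho)^k$. Hence

$$K_T(H)\le3\eta\sum_{k<T}\|Q_k\|\le3\eta\Big(\sum_{i<T}(1-\rho)^i\Big)^2\le3\eta\,\frac{1-(1-\rho)^T}{\rho^2}.$$

(iii) Now $a=1-\eta\beta\ge4\mu/(1+\mu)^2$, so both roots lie in $[0,a]$ and each $Q_k$ is a nonnegative multiple of $I$. So is $P_k=Q_{k+1}/a$. (If $a=0$, then $\mu=0$ and $P_k=Q_k$.) Finally, $\sum_kP_k=\sum_kQ_k=I/p(1)=I/(\eta\beta)$. ∎

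## 3. Uniform Stability of NAG via the Impulse Response

**Theorem 6 (Uniform Stability of NAG).** Let the loss satisfy Definitions 1 and 2, and let $0<\eta\le1/\beta$, $\mu\in[0,1)$ and $n,T\ge1$.

(a) With no further assumption,

$$\epsilon_{n,T}\le\frac{2G^2}{\gamma}\Big[1-\Big(1-\frac1n\Big)^T\Big]\le\frac{2G^2T}{\gamma n}.$$

(b) Let $H$ be a symmetric matrix such that $w\mapsto\nabla f(w,z)-Hw$ is $r$-Lipschitz for every $z$. If $K_T(H)\le K$ and $rK<1$, then

$$\epsilon_{n,T}\le\frac{2G^2}{n}\cdot\frac{K}{1-rK}.$$

**Proof.** Fix $S,S'$ and let $D=\max_{t\le T}\mathbb E\|\Delta w_t\|$. The expected difference of losses is at most $GD$, so it suffices to bound $D$.

(a) With probability $(1-1/n)^T$, the index $j$ is never drawn and the runs coincide. Otherwise $\|\Delta w_t\|\le2G/\gamma$ by (1).

(b) Define $e_t$ by $\nabla f(w_t,z_{i_t})-\nabla f(w_t',z_{i_t}')=H\Delta w_t+e_t$.

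$\boxed{i_t\ne j}$ The two samples agree, so $\|e_t\|\le r\|\Delta w_t\|$.

$\boxed{i_t=j}$ Replacing $z_j'$ by $z_j$ changes the gradient at $w_t'$ by at most $2G$, so $\|e_t\|\le r\|\Delta w_t\|+2G$.

Thus $\mathbb E\|e_t\|\le rD+2G/n$ for $t<T$. Subtracting the two runs of (3) gives

$$\Delta v_{t+1}=(I-\eta H)\Delta w_t-\eta e_t,\qquad\Delta w_{t+1}=(1+\mu)\Delta v_{t+1}-\mu\Delta v_t.$$

Both differences start at zero, so induction on $t$ yields

$$\Delta v_t=-\eta\sum_{s<t}Q_{t-1-s}\,e_s,\qquad\Delta w_t=-\eta\sum_{s<t}P_{t-1-s}\,e_s.$$

The matrices $P_k$ are deterministic. The triangle inequality therefore gives $D\le K(rD+2G/n)$, and we solve for $D$. ∎

Three choices of $H$ give bounds that stay finite as $T\to\infty$.

**Corollary 7 (Bounds Uniform in $T$).** Under the hypotheses of Theorem 6:

(i) If $q=(1-\eta\gamma)(1+2\mu)<1$, then $\epsilon_{n,T}\le\dfrac{6\eta G^2}{(1-q)n}$.

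(ii) If the losses are quadratic with a common Hessian, then $\epsilon_{n,T}\le\dfrac{6\eta G^2}{\rho^2n}[1-(1-\rho)^T]$, with $\rho$ as in Lemma 5. For the standard parameters and every $\kappa$, this reads

$$\epsilon_{n,T}\le\frac{6G^2}{\gamma n}\Big[1-\Big(1-\frac1{\sqrt\kappa}\Big)^T\Big].$$

(iii) If $\eta\beta\le\big(\frac{1-\mu}{1+\mu}\big)^2$, then $\epsilon_{n,T}\le\dfrac{2G^2}{\gamma n}$.

**Proof.** Apply Theorem 6(b) and the corresponding part of Lemma 5, with

$$(H,r)=(\eta^{-1}I,\ \eta^{-1}-\gamma),\qquad(\nabla^2f,\ 0),\qquad(\beta I,\ \beta-\gamma).$$

The first and third values of $r$ come from (2). ∎

**Corollary 8 (The Li–Daescu Bound).** Under the hypotheses of Theorem 6, for any $\rho\in(0,1]$ and $T\ge1$, we have $\epsilon_{n,T}\le B_{n,T}$ for all sufficiently large $n$. In each case of Corollary 7, the threshold for $n$ is independent of $T$.

**Proof.** Since $1-(1-\rho)^T\ge\rho$, a bound $\epsilon_{n,T}\le C/n$ implies $\epsilon_{n,T}\le B_{n,T}$ once $n\ge C^2\beta^2/(16G^2\rho\sqrt\kappa)$. Theorem 6(a) gives $C=2G^2T/\gamma$. Corollary 7 gives constants independent of $T$. ∎

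**Remark.** For full-batch NAG, Corollary 7(ii) holds for quadratic losses even when their Hessians differ. Take $H$ to be the Hessian of the empirical risk on $S$. Then $e_t=\frac1n[\nabla f(w_t',z_j)-\nabla f(w_t',z_j')]$ has norm at most $2G/n$, and the proof is unchanged. This recovers the $O(1/n)$ result of Chen, Jin, and Yu (2018, Theorem 14).

## 4. Stability vs. Number of Iterations: A Lower Bound

The proofs of the upper bounds are now complete. This section shows that, for general losses, Theorem 6(a) has the right dependence on both $n$ and $T$.

Switching between curvatures is known to destabilize NAG (Assran and Rabbat, 2020; Yuan and Ma, 2020, Appendix F; Attia and Koren, 2021). We need this effect under independent sampling, with a fixed loss and bounded iterates.

**Theorem 9 (Failure of Uniformity in $T$).** There is an integer $m$ such that the following holds for every sufficiently large $\kappa$. There are a constant $c>0$ and a $C^\infty$ loss on $\mathbb R$, satisfying Definitions 1 and 2 with $\beta=1$, $\gamma=1/\kappa$ and $G=4$, for which NAG with the standard parameters, started at $0$, has

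$$\epsilon_{n,T}\ge c\,\Big[1-\Big(1-\frac1n\Big)^T\Big]$$

for all $T\ge1$ and all $n>1$ with $n\equiv1\pmod m$. In particular, $\epsilon_{n,n}$ does not tend to zero, so (4) cannot hold uniformly in $T$.

We use the following lemma, proved in Appendix A. Write

$$\alpha=1-\frac1\kappa,\qquad L_a=\begin{bmatrix}a&a\theta\\a-1&a\theta\end{bmatrix},\qquad N(v,u)=|v|+m|u|.$$

**Lemma 10 (Expansion of a Random Product).** There is an integer $m\ge2$ such that, for every sufficiently large $\kappa$, some $s\in(0,1)$ has the following property. Let $M$ be a product of $m$ independent factors, each equal to $L_{1/2}$ with probability $1/m$ and to $L_\alpha$ otherwise. Then

$$\mathbb E\,N(Mx)^{-s}\le(1-s/2)\,N(x)^{-s}\qquad\text{for all }x\ne0.$$

**Proof of Theorem 9.** Fix $m$, $\kappa\ge9$ and $s$ as in Lemma 10. No constant below depends on $n$ or $T$.

*The loss.* Choose a smooth $\phi:\mathbb R\to[-1,1]$ with $0\le\phi'\le1$ and $\phi(w)=w$ for $|w|\le\frac12$. Let $h(w)=\int_0^w\phi$, and set

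$$f(w,1)=\tfrac12w^2-\alpha h(w),\qquad f(w,2)=\tfrac12w^2-\tfrac12h(w),\qquad f(w,3)=\tfrac12(w-1)^2.$$

All second derivatives lie in $[1/\kappa,1]$. According to the sample drawn, $v_{t+1}$ equals $\alpha\phi(w_t)$, $\frac12\phi(w_t)$ or $1$. Every run therefore has $|v_t|\le1$ and $|w_t|\le3$. Definition 2 holds with $\Omega=[-3,3]$ and $G=4$.

*The datasets.* Among the first $n-1$ samples, let a fraction $1/m$ equal $2$ and the rest equal $1$. Put $z_n=1$ and $z_n'=3$. The run on $S$ stays at $0$. From now on we consider the run on $S'$ and drop the primes.

*One step.* Let $x_t=(v_t,u_t)$ with $u_t=v_t-v_{t-1}$. Then $w_t=v_t+\theta u_t$, so $|w_t|\le N(x_t)$. A step with sample $1$ or $2$ has the form $x_{t+1}=L_ax_t$ with $a\in[\frac1{12},1]$, because $\phi(w)/w\in[\frac16,1]$ for $0<|w|\le3$. If $|w_t|\le\frac12$, we may take $a=\alpha$ or $a=\frac12$, respectively. Since $\det L_a=a\theta\ge\frac1{24}$, there is $\Lambda>1$ such that every such step multiplies $N$ by a factor in $[\Lambda^{-1},\Lambda]$.

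*The run stays away from zero.* With probability $1-(1-1/n)^T$, the index $n$ is drawn before time $T$. Condition on the last such time $\tau$ and on the indices up to $\tau$. Then $v_{\tau+1}=1$, so $N(x_{\tau+1})\ge1$. The remaining samples are independent, equal to $2$ with probability $1/m$ and to $1$ otherwise.

Let $\delta=\frac12\Lambda^{-m}$ and $\tau<t\le T-m$. If $N(x_t)\le\delta$, the next $m$ gradients are evaluated in $[-\frac12,\frac12]$, and Lemma 10 applies. Otherwise $N(x_{t+m})\ge\Lambda^{-m}\delta$. Hence

$$\mathbb E\,N(x_{t+m})^{-s}\le(1-s/2)\,\mathbb E\,N(x_t)^{-s}+(\Lambda^m/\delta)^s.$$

At the first $m$ times after $\tau$, we have $N(x_t)^{-s}\le\Lambda^{ms}$. It follows that $\mathbb E\,N(x_t)^{-s}$ is bounded by a constant for $\tau<t\le T$. By Markov's inequality, there is a constant $\delta_1>0$ such that $\mathbb P(N(x_t)\ge\delta_1)\ge\frac12$ at each of these times.

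*The output.* If $\tau=T-1$, then $w_T=1+\theta-\theta v_{T-1}\ge1$. Otherwise

$$w_T=(1+\theta)\,b\,\phi(w_{T-1})-\theta v_{T-1},$$

where $b\in\{\alpha,\frac12\}$ is independent of $x_{T-1}$ and takes each value with probability at least $1/m$. The two possible values of $w_T$ vanish together only if $x_{T-1}=0$. The states lie in the compact set $[-1,1]\times[-2,2]$. So there is $\delta_2\in(0,1]$ such that one of the two values has modulus at least $\delta_2$ whenever $N(x_{T-1})\ge\delta_1$.

In both cases, $|w_T|\ge\delta_2$ with conditional probability at least $1/(2m)$. Since $f(w,2)-f(0,2)\ge w^2/4$, the theorem follows with $c=\delta_2^2/(8m)$. ∎

**Remark.** The difference of losses in this example is nonnegative, so removing the absolute value from Definition 3 does not restore (4). Nor does returning $v_T$, because $|v_{T+1}|\ge|w_T|/12$.

## 5. Discussion

Wherever the Lyapunov inequality of Li and Daescu (2026) can hold, their argument can be replaced by Theorem 6(b) and the one-line Lemma 5(i). This removes the construction and strictification of a quadratic form, the matrix inequalities, and both uses of Young's inequality. The rate improves because we estimate a first moment: an error that occurs with probability $1/n$ has mean of order $1/n$ but root mean square of order $1/\sqrt n$. The same proof covers the quadratic and small-step regimes by changing only $H$.

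For the whole class of losses, the bound (4) holds at each fixed $T$, and Theorem 9 rules out a version uniform in $T$. We have not determined the exact set of parameters for which such a version holds. We also leave open whether Definition 2 alone suffices for it when stochastic NAG is run on quadratic losses with different Hessians.

## Appendix A. Expansion of the Random Product

The passage from logarithmic growth to a negative moment is a standard device for random dynamical systems (cf. Baxendale and Stroock, 1988). We give the full argument.

**Proof of Lemma 10.** First take the limiting values $\alpha=\theta=1$. The factors $L_\alpha$ and $L_{1/2}$ become

$$F(v,u)=(v+u,\ u),\qquad R(v,u)=\tfrac12(v+u,\ u-v).$$

Call $x=(v,u)$ *bad* if $|v-u|<\sqrt m\,|u|$. We have three estimates.

1. For $0\le k\le m$, $N(F^kx)\ge N(x)/2$. Indeed, $F^{-k}(v,u)=(v-ku,u)$ increases $N$ by a factor of at most $2$.
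2. For every $x$, $N(Rx)\ge N(x)/(2m)$. Indeed, $R^{-1}(v,u)=(v-u,v+u)$ increases $N$ by a factor of at most $m+1$.
3. If $x$ is not bad, then $N(x)\le|v-u|+(m+1)|u|\le3\sqrt m\,|v-u|$. Hence $N(Rx)\ge\frac m2|v-u|\ge\frac{\sqrt m}6N(x)$.

Apply the $m$ factors to $x\neq0$ one at a time. The number $J$ of factors $R$ has mean $1$. These factors separate $J+1$ runs of factors $F$, some possibly empty.

Along a run, $u$ is fixed and $v$ moves in steps of $u$. Each run, including its initial state, therefore contains at most $2\sqrt m+1\le3\sqrt m$ bad states, and none if $u=0$. The expected number of bad states is thus at most $6\sqrt m$. Each factor is independent of the state on which it acts, so the expected number of factors $R$ applied to bad states is at most $6/\sqrt m$.

Let $Y=\log(N(Mx)/N(x))$. For $m\ge36$, the three estimates give

$$\mathbb EY\ge-2\log2+\Big(1-\frac6{\sqrt m}\Big)\log\frac{\sqrt m}6-\frac6{\sqrt m}\log(2m).$$

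The right side tends to infinity with $m$. Fix $m$ for which it is at least $2$.

The $2^m$ possible products are invertible and continuous in $(\alpha,\theta)$ near $(1,1)$, and the set $\{N=1\}$ is compact. For every sufficiently large $\kappa$, we therefore have $\mathbb EY\ge1$ and $|Y|\le y_0$ for all $x\ne0$, with a constant $y_0\ge1$. Take $s=1/(2y_0^2)$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E\,e^{-sY}\le1-s+s^2y_0^2=1-s/2.\qquad∎$$

## References

M. Assran and M. Rabbat. On the convergence of Nesterov's accelerated gradient method in stochastic settings. *ICML*, 2020. arXiv:2002.12414.

A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021. arXiv:2102.02167.

P. Baxendale and D. Stroock. Large deviations and stochastic flows of diffeomorphisms. *Probability Theory and Related Fields*, 80, 1988.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2, 2002.

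Y. Chen, C. Jin, and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

F. Fabiani. Generalization as a robust performance property of learning-enabled dynamical systems. arXiv:2608.30431, 2026.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016. arXiv:1509.01240.

Y. Lei, Z. Wang, and X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.

D. Li and D. Daescu. A unified Lyapunov-IQC framework for uniform stability of smooth quadratic first-order accelerated optimizers. arXiv:2605.08488, 2026.

Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. *Soviet Mathematics Doklady*, 27, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

W. B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303, 2026.

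H. Yuan and T. Ma. Federated accelerated stochastic gradient descent. *NeurIPS*, 2020. arXiv:2006.08950.

G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Transactions on Automatic Control*, 11, 1966.
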